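# RATES OF CONVERGENCE FOR THE PARALLEL NONGRADIENT ALGORITHM OF CHAZAN AND MIRANKER

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper estimates the speed of the parallel algorithm of Chazan and Miranker, with exact line searches, on convex functions of $m\ge2$ variables which tend to infinity and have a locally Lipschitz gradient. If the trial points stay bounded, convergence is linear for functions strongly convex on bounded sets. Under the same proviso, plain convexity suffices for convergence of the function values when the trial steps are nonincreasing and not square summable. If the Hessian is positive definite and locally Lipschitz and the initial directions are independent, convergence is superlinear from every starting point, for almost every basis of trial directions, provided the initial vectors and trial steps have sufficiently small total length. Rapidly decreasing steps then give the order $2^{1/(m-1)}$. Examples show that this order is exact, that for $m\ge3$ boundedness cannot be omitted and linear convergence does occur, and that for $m=2$ the condition on the steps is sharp on the scale of powers.

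## 1. Introduction

We consider a method which minimizes a function of $m$ variables by $m$ simultaneous univariate minimizations at each step, without derivatives. It was devised by Chazan and Miranker [1], who drew on the sequential methods of Powell [2] and Zangwill [3].

The method may be sketched as follows. A polygonal path with $m-1$ edges issues from the current point $x_n$. An edge of length $\beta_n$ is appended, its direction being taken in cyclic order from a basis $U$. From every vertex after $x_n$ the function is minimized parallel to the first edge. The $m$ minimizers are the vertices of the next path.

The main theorem of [1], Theorem 6.1 there, asserts convergence for twice continuously differentiable, strictly convex functions which tend to infinity. Its proof uses the inverse of the Hessian, and it infers from $\sum\beta_n<\infty$ that the vertices stay bounded. Two questions are left open in [1]: how fast the method is on a nonquadratic function, and whether strict convexity is needed.

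Other parallel nongradient methods were studied by Sloboda [4] and Sutti [5]. For gradient methods which terminate on quadratics, the classical result is $m$-step quadratic convergence; see Cohen [6] and Stoer [7]. Toint and Callier [8] related rates of convergence to uniform independence of the search directions. We know of no earlier rate for the algorithm of [1]. The difficulty is that this algorithm never restarts, and nothing in it keeps the edges of the path uniformly independent.

We answer both questions. Let $f$ be convex, tend to infinity and have a locally Lipschitz gradient. Write $e_n$ for the distance from $x_n$ to the minimizer when the latter is unique.

(I) Suppose the vertices stay bounded. If $f$ is strongly convex on bounded sets, then $e_n\to0$ linearly, whatever the $\beta_n$. If $f$ is merely convex and the $\beta_n$ are nonincreasing, then $f(x_n)-\min f=O(1/\sum_{k=0}^n\beta_k^2)$. Second derivatives are not needed (Theorem 5.1).

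(II) Suppose the Hessian is positive definite and locally Lipschitz. Take any starting point and any independent initial directions. For almost every $U$, if the initial and appended edges have sufficiently small total length, then for large $n$
$$e_{n+m-1}\le Ce_n\Big(e_n+\max_{|k-n|\le m}\beta_k\Big).$$
Thus $m-1$ steps, one fewer than the classical number, square the error up to a term controlled by the $\beta_k$. If the cyclic order is replaced by a pivoting rule, the estimate holds for every $U$ whenever the vertices are bounded and $\beta_n\to0$ (Theorem 6.1).

(III) For $m\ge3$ and all $U$ and $\beta_n$, the vertices can escape, and the algorithm fail, on a smooth strongly convex function. For $m=2$ and $\beta_n=O(n^{-\alpha})$, $\alpha>1/2$, it can fail on a strictly convex $C^2$ function whose Hessian is somewhere singular. Hence the theorem of [1] is not correct as printed. With the hypotheses which its proof uses, it is contained in (I). Moreover, for $m\ge3$ convergence may be only linear, and the order $2^{1/(m-1)}$ given by (II) for rapidly decreasing $\beta_n$ is exact (Theorem 7.1).

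In § 2 we define the algorithm and record two algebraic facts. The proof is outlined in § 3 and carried out in §§ 4, 5 and 6; § 4 includes sufficient conditions for bounded vertices. The examples are in § 7.

*Remark on parallel operation.* Count an exact univariate minimization as one unit of time. Under the conditions of (II), with rapidly decreasing $\beta_n$, $m$ processors reach an error $\epsilon$ within $(m-1)\log_2\log(1/\epsilon)+O(1)$ units. Rounding errors and inexact searches are not considered here.

## 2. Description of the algorithm and two algebraic lemmas

Throughout, $m\ge2$, and $f:R^m\to R$ is convex, tends to infinity with $\|x\|$, and has a locally Lipschitz gradient $g$. Its Hessian, when it exists, is $H$.

The data are a basis $U=\{u_0,\dots,u_{m-1}\}$ of unit vectors, positive numbers $\beta_n$, $n\ge1-m$, a point $x_0$, and initial edges
$$v_0^j=\beta_{j-m}w_0^j,\qquad \|w_0^j\|\le1,\quad 1\le j\le m-1 .$$
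Arbitrary initial edges can be written in this form. The *cyclic rule* of [1] is $u_{n+m}=u_n$.

At step $n\ge0$ put $v_n^m=\beta_nu_n$, $p_n^0=x_n$ and $p_n^j=p_n^{j-1}+v_n^j$. Then choose points such that
$$p_{n+1}^{j-1}\ \text{ minimizes } f \text{ on }\ p_n^j+Rv_n^1,\qquad j=1,\dots,m, \tag{2.1}$$
and set $x_{n+1}=p_{n+1}^0$ and $v_{n+1}^j=p_{n+1}^j-p_{n+1}^{j-1}$ for $1\le j<m$. Any minimizer may be chosen. If $v_n^1=0$, the sets in (2.1) are points. We call the run *bounded* if the $p_n^j$, $j<m$, form a bounded set.

It is convenient to use the scaled edges
$$w_n^j=v_n^j/\beta_{n+j-m},\qquad w_n^0=0,\qquad d_n=w_n^1 .$$
Thus $w_n^m=u_n$. Write $g_n=g(x_n)$. Since the first line in (2.1) contains $x_n$,
$$w_{n+1}^{j-1}-w_n^j\in Rd_n,\qquad 1\le j\le m, \tag{2.2}$$
$$x_{n+1}-x_n\in Rd_n,\qquad \langle g_{n+1},d_n\rangle=0,\qquad f(x_{n+1})\le f(x_n). \tag{2.3}$$

For a positive definite quadratic, (2.2) is the Gram–Schmidt process in the inner product of the Hessian. If $w_0^1,\dots,w_0^m$ are independent, then $x_m$ is the minimizer, as in [1]. The next two lemmas describe what survives for general $f$.

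Let $F_n^j$ be the span of $w_n^1,\dots,w_n^j$, with $F_n^0=\{0\}$, and put
$$W_n=F_n^{m-1},\qquad h_n^j=\operatorname{dist}(w_n^j,F_n^{j-1}),\qquad \sigma_n=h_n^m=\operatorname{dist}(u_n,W_n).$$

LEMMA 2.1. *We have $h_{n+1}^{j-1}\ge h_n^j$ for $2\le j\le m$, and $d_n,\dots,d_{n+m-2}\in W_n$. For $n\ge m-1$,*
$$|\det(d_n,\dots,d_{n+m-1})|=|\det(w_n^1,\dots,w_n^m)|\ge\sigma_{n-m+1}\cdots\sigma_n .$$

*Proof.* For $j\ge2$, (2.2) gives $F_{n+1}^{j-2}\subset F_n^{j-1}$ and $w_{n+1}^{j-1}-w_n^j\in F_n^{j-1}$. This proves the first assertion. By iteration, $d_{n+j-1}-w_n^j\in F_n^{j-1}$, which proves the second and the equality of the determinants. Their absolute value is $\prod_jh_n^j$, and $h_n^j\ge\sigma_{n+j-m}$. ∎

LEMMA 2.2. *For $1\le j\le m$,*
$$\langle g_n,w_n^j\rangle=\sum_{i=0}^{j-1}\langle g_{n+i}-g_{n+i+1},\,w_{n+i}^{j-i}\rangle .$$

*Proof.* By (2.2) and (2.3), $\langle g_{n+1},w_n^j\rangle=\langle g_{n+1},w_{n+1}^{j-1}\rangle$ for all $n$ and $j$. The sum therefore telescopes. ∎

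We shall also consider the *pivoting rule*, under which the vector $u_n$ appended at step $n$ is a member of $U$ farthest from $W_n$. Since $\dim W_n<m$, this rule gives
$$\sigma_n\ge\sigma_U:=\min_{\|\nu\|=1}\max_{u\in U}|\langle\nu,u\rangle|>0 .$$
The two lemmas above and those of § 4 hold for any choice of the unit vectors $u_n$.

## 3. Outline of the proof of convergence

The argument of [1] shows that $2m-1$ successive search directions span the space uniformly, by comparing $f$ with a quadratic. We keep the block of $2m-1$ steps, but Lemma 2.2 makes the comparison unnecessary. Four facts have to be established.

(a) In a bounded run the scaled edges are bounded if $f$ is strongly convex on bounded sets (§ 4).

(b) The decrease of $f$ over a block is at least a constant times $\|g_n\|^2/K_n^2$, where $K_n$ bounds the scaled edges in the block. This yields both rates in (I) (§ 5).

(c) If $\sigma_n$ stays away from zero, all of $W_{n+1}$ is nearly conjugate to $d_n$. The next $m-1$ moves lie in $W_{n+1}$, so they nearly preserve the minimization along $d_n$. This yields the estimate in (II) (§ 6).

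(d) For almost every $U$, and short edges, $\sigma_n$ does stay away from zero (§ 6).

For (d) we follow the orthogonal frame obtained from the edges. A step permutes its axes cyclically, up to a summable error. When the edges are infinitely short, the motion of the frame is independent of $U$. We may therefore choose $U$ in general position with respect to that motion.

## 4. Proof of the bounds on the edges

Let $2\le j\le m$, $y=p_{n+1}^{j-2}$ and $z=p_{n+1}^{j-1}$. Both $g(y)$ and $g(z)$ are orthogonal to $d_n$, and $z-y=v_{n+1}^{j-1}$ differs from $v_n^j$ by a multiple of $d_n$. Hence
$$\langle g(z)-g(y),z-y\rangle=\langle g(z)-g(y),v_n^j\rangle . \tag{4.1}$$

LEMMA 4.1. *If $f$ is strongly convex on bounded sets and the run is bounded, then $\|w_n^j\|\le K$ for all $n,j$. The constant depends only on $f$ and a ball containing the run.*

*Proof.* Let $\mu$ be a modulus of strong convexity and $L$ a Lipschitz constant of $g$ on the ball. By (4.1), $\|w_{n+1}^{j-1}\|\le(L/\mu)\|w_n^j\|$. Take $K=(L/\mu)^{m-1}$. ∎

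LEMMA 4.2. *Let $\sup\beta_n<\infty$. The run is bounded in each of the following cases:*

(i) *$m=2$;*

(ii) *$g$ is Lipschitz on $R^m$, and there are $\mu>0$, $D\ge0$ such that $\langle g(z)-g(y),z-y\rangle\ge\mu\|z-y\|^2$ whenever $\|z-y\|\ge D$;*

(iii) *$f$ is strictly convex, $x_0$ lies in a level set $S=\{f\le c\}$, and $\beta_n\le\varepsilon_0$ for all $n\ge1-m$, where $\varepsilon_0>0$ depends only on $f$ and $S$. The run then stays within distance $1$ of $S$.*

*Proof.* The $x_n$ are bounded by (2.3). In case (i) the second line in (2.1) contains $x_n+\beta_nu_n$, so $f(p_{n+1}^1)$ is bounded. In case (ii), (4.1) gives $\|v_{n+1}^{j-1}\|\le\max(D,L\|v_n^j\|/\mu)$, and an edge is updated at most $m-1$ times.

In case (iii) let $\Pi_dy$ be the minimizer of $f$ on $y+Rd$. Being unique, it is continuous in $(y,d)$ for $\|d\|=1$. Let $S'$ be the compact set of points within distance $1$ of $S$. By uniform continuity there are $1/m=\delta_1\ge\dots\ge\delta_m>0$ such that
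$$y,z\in S',\quad \|y-z\|\le\delta_j\quad\Longrightarrow\quad\|\Pi_dy-\Pi_dz\|\le\delta_{j-1}$$
for $j\ge2$ and all $d$, including $d=0$. Take $\varepsilon_0=\delta_m$. Induction gives $\|v_n^j\|\le\delta_j$ and $p_n^j\in S'$. ∎

## 5. Proof of convergence

Put $\Delta_n=f(x_n)-\min f$, $S=\{f\le f(x_0)\}$ and $l=2m-1$. Let $L\ge2\max_S\|g\|$ be a Lipschitz constant of $g$ on the set of points within distance $1$ of $S$. When the minimizer $x^*$ is unique, put $e_n=\|x_n-x^*\|$.

The first lemma is a standard inequality [9, Theorem 2.1.5]. The passage from Lemma 5.2 to rates follows the usual analysis of coordinate descent [10].

LEMMA 5.1. $\|g_n-g_{n+1}\|^2\le2L(\Delta_n-\Delta_{n+1})$.

*Proof.* The convex function $\varphi(x)=f(x)-\langle g_{n+1},x\rangle$ is least at $x_{n+1}$. The step $-\nabla\varphi(x_n)/L$ has length at most $1$, so
$$\varphi(x_{n+1})\le\varphi\big(x_n-\nabla\varphi(x_n)/L\big)\le\varphi(x_n)-\|g_n-g_{n+1}\|^2/(2L).$$
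By (2.3), $\varphi(x_n)-\varphi(x_{n+1})=\Delta_n-\Delta_{n+1}$. ∎

LEMMA 5.2. *Let $K_n=\max\{\|w_k^j\|:n\le k<n+l,\ 1\le j\le m\}$. Under the cyclic rule,*
$$\|g_n\|^2\le2lL\,\sigma_U^{-2}K_n^2\,(\Delta_n-\Delta_{n+l}).$$

*Proof.* Let $G_n=\sum_{k=n}^{n+l-1}\|g_k-g_{k+1}\|$. By Lemma 5.1,
$$G_n^2\le2lL(\Delta_n-\Delta_{n+l}). \tag{5.1}$$
For $n\le k<n+m$, apply Lemma 2.2 at step $k$ with $j=m$. Since $K_n\ge1$,
$$|\langle g_n,u_k\rangle|\le\|g_n-g_k\|+K_n\sum_{i=k}^{k+m-1}\|g_i-g_{i+1}\|\le K_nG_n .$$
These $u_k$ exhaust $U$, so $\sigma_U\|g_n\|\le K_nG_n$. ∎

LEMMA 5.3. *Let $f$ be strongly convex on bounded sets and let $\|w_n^j\|\le K$ for all $n,j$. Suppose that the rule is cyclic, or that $\sigma_n\ge\sigma>0$ for all $n$. Then $e_n\le Cq^ne_0$ with $q<1$. The constants depend only on $f$, $K$, $U$ or $\sigma$, and an upper bound for $f(x_0)$.*

*Proof.* For $n\ge m-1$ we have $\|g_n\|^2\le C(\Delta_n-\Delta_{n+l})$. In the first case this is Lemma 5.2. In the second, the matrices $(w_n^1,\dots,w_n^m)$ have bounded inverses by Lemma 2.1. Hence $\|g_n\|\le CG_n$ by Lemma 2.2, and (5.1) applies.

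Strong convexity on $S$, with modulus $\mu$, gives $\|g_n\|^2\ge2\mu\Delta_n$ and
$$\mu e_n^2\le2\Delta_n\le Le_n^2. \tag{5.2}$$
Thus the nonincreasing sequence $\Delta_n$ contracts by a fixed factor every $l$ steps. ∎

These three proofs use only (2.2), (2.3) and $w_n^m=u_n$.

Now let $f$ be merely convex, the rule cyclic, the run bounded, and $\beta_0\ge\beta_1\ge\cdots$. We may assume that all $\Delta_n>0$. The edges are bounded, so $K_n\le C/\beta_{n+l}$. Convexity gives $\Delta_n\le\|g_n\|\operatorname{diam}S$. Lemma 5.2 then yields $\Delta_n-\Delta_{n+l}\ge c\beta_{n+l}^2\Delta_n^2$ with $c>0$, whence
$$\frac1{\Delta_{kl}}\ge\frac1{\Delta_0}+c\sum_{i=1}^k\beta_{il}^2\ge c'\sum_{0\le i<(k+1)l}\beta_i^2 .$$
Together with Lemmas 4.1 and 5.3, this proves our first result.

THEOREM 5.1. *Let $f$ be convex, tend to infinity and have a locally Lipschitz gradient. Consider a bounded run with the cyclic rule, for instance one covered by Lemma 4.2.*

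(a) *If $f$ is strongly convex on bounded sets, then $e_n\le Cq^ne_0$ for some $C$ and $q<1$, whatever the positive numbers $\beta_n$. This holds for the pivoting rule as well.*

(b) *If $\beta_0\ge\beta_1\ge\cdots$, then $f(x_n)-\min f\le C/\sum_{k=0}^n\beta_k^2$. If also $\sum\beta_n^2=\infty$, every accumulation point of $x_n$ therefore minimizes $f$.*

## 6. Proof of superlinear convergence

In this section $f\in C^2$, $H$ is everywhere positive definite, $\beta_n\to0$, and the run is bounded and follows one of the two rules. Let $\omega$ be the modulus of continuity of $H$ on a level set $\{f\le c\}$ containing all the $p_n^j$. Since this set is convex, $\omega(Ct)\le(C+1)\omega(t)$. Put
$$r_n=\beta_{n-m+1}+\dots+\beta_n,\qquad b_n=\max_{|k-n|\le m}\beta_k,\qquad B=\sum_{n\ge1-m}\beta_n .$$

For $d\ne0$ define
$$Q(x,d)w=w-\frac{\langle H(x)d,w\rangle}{\langle H(x)d,d\rangle}\,d .$$
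As in [1, Lemma 4.1], the implicit function theorem shows that $\Pi_d$ is continuously differentiable. Its derivative at $y$ is $Q(\Pi_dy,d)$. Since $\Pi_d$ maps the level set into itself, it is Lipschitz there, uniformly in $d$. If $d_n\ne0$ and $2\le j\le m$, then
$$w_{n+1}^{j-1}=\int_0^1Q\big(\Pi_{d_n}(p_n^{j-1}+sv_n^j),d_n\big)\,w_n^j\,ds . \tag{6.1}$$
The path lies within $Kr_n$ of $x_n$, and $\Pi_{d_n}x_n=x_{n+1}$. Therefore
$$w_{n+1}^{j-1}=Q(x_{n+1},d_n)w_n^j+O(\omega(r_n)). \tag{6.2}$$

LEMMA 6.1. *If $\liminf\sigma_n>0$, then for all large $n$*
$$e_{n+m-1}\le C\,\omega(e_n+b_n)\,e_n . \tag{6.3}$$

*Proof.* By Lemmas 2.1 and 4.1, the matrices $(w_k^1,\dots,w_k^m)$ and $(d_k,\dots,d_{k+m-1})$ and their inverses are bounded for large $k$. The range of $Q(x,d)$ is orthogonal to $H(x)d$. Hence (6.2) gives
$$|\langle H(x_{k+1})d_k,s\rangle|\le C\omega(r_k)\|s\|\qquad\text{for all } s\in W_{k+1}.$$

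Let $n-1\le k\le n+m-2$ and $s=x_{n+m-1}-x_{k+1}$. This vector is a combination of $d_{k+1},\dots,d_{k+m-1}$, so it lies in $W_{k+1}$. By (5.2) and descent, $\|s\|\le Ce_n$. Also $r_k\le mb_n$. Since $\langle g_{k+1},d_k\rangle=0$,
$$|\langle g_{n+m-1},d_k\rangle|\le|\langle H(x_{k+1})s,d_k\rangle|+C\omega(\|s\|)\|s\|\le C\omega(e_n+b_n)e_n .$$
These $m$ inequalities bound $\|g_{n+m-1}\|$, which is at least $\mu e_{n+m-1}$. ∎

This settles the pivoting rule. For Lemmas 6.2–6.4 assume that $H$ is locally Lipschitz, and measure lengths and angles by $\langle H(x^*)\cdot,\cdot\rangle$. This changes $e_n$, $h_n^j$ and $K$ by bounded factors, and makes $Q(x^*,d)$ the orthogonal projection along $d$.

When $w_n^1,\dots,w_n^{m-1}$ are independent, let $E_n^j$, $1\le j<m$, be the orthogonal projector on the line $F_n^j\cap(F_n^{j-1})^\perp$. Let $E_n^0=E_n^m$ be the orthogonal projector on $W_n^\perp$.

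LEMMA 6.2. *If $h_n^j\ge\sigma>0$ for $1\le j\le m$, then*
$$\|E_{n+1}^{j-1}-E_n^j\|\le C_\sigma(e_{n+1}+r_n),\qquad1\le j\le m,$$
*where $C_\sigma$ depends only on $\sigma$, $f$, $K$ and the level set.*

*Proof.* Let $P=I-E_n^1$. By (6.2) the tuples $(w_{n+1}^1,\dots,w_{n+1}^{m-1})$ and $(Pw_n^2,\dots,Pw_n^m)$ differ by $O(e_{n+1}+r_n)$. In each tuple, every vector has length at most $K$ and distance at least $\sigma$ from the span of its predecessors. Such tuples form a compact set. The Gram–Schmidt projectors are smooth near this set, hence Lipschitz on it. The projectors of the second tuple are $E_n^2,\dots,E_n^m$, and the projector on its orthogonal complement is $E_n^1$. ∎

Under the cyclic rule put
$$\tau_n=\min_{0\le j<m}\|E_n^ju_{n+j}\|,$$
so that $\tau_n\le\sigma_n$. Fix a level set containing $x_0$, and let $B\le\varepsilon_0$ as in Lemma 4.2(iii). For given $U$, the constants in Lemmas 4.1, 5.3 and 6.2 are then the same for all such runs.

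LEMMA 6.3. *For each $\sigma>0$ there is a $\gamma>0$, common to these runs, with the following property. If for some $N$*
$$h_N^j\ge\sigma\quad(1\le j<m),\qquad\tau_N\ge2\sigma,\qquad q^Ne_0+B\le\gamma,$$
*then $\sigma_n\ge\sigma$ for all $n\ge N$.*

*Proof.* Suppose that $h_n^j\ge\sigma$ for $j<m$ and that $\tau_n\ge\sigma$. Then $h_n^m\ge\sigma$ too, so $h_{n+1}^j\ge\sigma$ for $j<m$ by Lemma 2.1. Since $E_n^mu_{n+m}=E_n^0u_n$, Lemma 6.2 gives
$$\tau_{n+1}=\min_{1\le j\le m}\|E_{n+1}^{j-1}u_{n+j}\|\ge\tau_n-C'_\sigma(e_{n+1}+r_n).$$
By Lemma 5.3, $\sum_{n\ge N}(e_{n+1}+r_n)\le C(q^Ne_0+B)$. Choose $\gamma$ with $C'_\sigma C\gamma\le\sigma$. The total loss in $\tau_n$ is then at most $\sigma$, and the assertion follows by induction. ∎

If $w_0^j=u_j$ for $1\le j<m$, then $\tau_0$ and the $h_0^j$ are positive, because $U$ is a basis. In this case Lemma 6.3 applies with $N=0$ as soon as $e_0+B$ is small. We turn to an arbitrary starting point.

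LEMMA 6.4. *Fix $x_0$ and independent $w_0^1,\dots,w_0^{m-1}$. For every basis $U$ outside a closed set of measure zero, there is an $\varepsilon>0$ such that $B\le\varepsilon$ implies that the cyclic run is bounded and $\liminf\sigma_n>0$.*

*Proof.* Consider the process with the same $x_0$ and $w_0^j$ defined by
$$\bar w_n^m=u_n,\quad\bar d_n=\bar w_n^1,\quad\bar x_{n+1}=\Pi_{\bar d_n}\bar x_n,\quad\bar w_{n+1}^{j-1}=Q(\bar x_{n+1},\bar d_n)\bar w_n^j .$$
Bars will mark the quantities belonging to it. As long as $u_n\notin\bar W_n$, its edges are independent and
$$\bar F_n^m=R^m,\qquad \bar F_{n+1}^{j-1}=Q(\bar x_{n+1},\bar d_n)\bar F_n^j .$$
The maps $\Pi$ and $Q$ depend on $\bar d_n$ only through the line $\bar F_n^1$. Consequently $\bar x_n$, $\bar F_n^j$ and $\bar E_n^j$ are the same for all choices of $u_n\notin\bar W_n$.

First take for $u_n$ a unit normal to $\bar W_n$. Relations (2.2) and (2.3) hold, and the $\bar w_n^j$ are bounded because $Q$ is bounded on the level set. By Lemma 5.3, $\sum\bar e_n<\infty$. Since (6.2) holds without an error term, Lemma 6.2 applies with $r_n=0$ and gives $\sum_n\|\bar E_{n+1}^{j-1}-\bar E_n^j\|<\infty$. Hence there are projectors $E^j$ of rank one such that
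$$\bar E_{km}^j\to E^j,\qquad\bar E_{km+j}^0\to E^j\qquad(k\to\infty,\ 0\le j<m).$$

For each $j$, the hyperplanes $\bar W_{km+j}$, $k\ge0$, together with their limit $\ker E^j$, form a closed set of measure zero. Let each $u_j$ lie outside the corresponding set, and now use the cyclic rule. Then $u_n\notin\bar W_n$ for all $n$, and
$$\bar\sigma_{km+j}\to\|E^ju_j\|>0,\qquad\bar\tau_{km}\to\min_j\|E^ju_j\|>0 .$$
By Lemma 2.1 there is a $\sigma>0$ such that $\bar\tau_N$ and all the $\bar h_N^j$ exceed $3\sigma$ for every large multiple $N$ of $m$. Fix such an $N$ with $q^Ne_0\le\gamma/2$.

Formula (6.1) and induction on $n\le N$ show that $(x_n,w_n^j)\to(\bar x_n,\bar w_n^j)$ as $B\to0$; here we use $\bar d_n\ne0$. The hypotheses of Lemma 6.3 therefore hold for small $B$. ∎

Estimate (6.3) implies superlinear convergence, in the sense that $e_n^{1/n}\to0$. Suppose further that $H$ is locally Lipschitz and that, for some $\theta\in(0,1)$ and all large $n$,
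$$\beta_n\le\theta^{\,2^{n/(m-1)}}. \tag{6.4}$$
Then $e_{n+m-1}\le Ce_n(e_n+b_n)$. The numbers $y_k=2Ce_{N+k(m-1)}$ and $z_k=2Cb_{N+k(m-1)}$ satisfy $y_{k+1}\le y_k(y_k+z_k)/2$. For large $N$ we have $y_0\le1/2$ and $z_k\le2^{-2^k}$, whence $y_k\le2^{-2^k}$. The intermediate errors are controlled by (5.2). We have obtained our second result.

THEOREM 6.1. *Let $f\in C^2$ tend to infinity and have an everywhere positive definite Hessian, and let $\beta_n\to0$. Then (6.3) holds, and convergence is superlinear, in each of the following cases.*

(a) *The rule is cyclic and $H$ is locally Lipschitz. The point $x_0$ and the independent vectors $w_0^1,\dots,w_0^{m-1}$ are arbitrary. The basis $U$ lies outside a closed null set depending on these data and $f$, and $B$ is sufficiently small, depending also on $U$.*

(b) *The rule is cyclic, $H$ is locally Lipschitz, $U$ is arbitrary, $w_0^j=u_j$, and $e_0+B$ is sufficiently small, depending on $f$ and $U$.*

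(c) *The pivoting rule is used and the run is bounded.*

*In these cases, if $H$ is locally Lipschitz and (6.4) holds, then $e_n\le\theta_1^{\,2^{n/(m-1)}}$ for some $\theta_1\in(0,1)$ and all large $n$.*

*Remark.* For $m=2$ every cyclic run is superlinear under the hypotheses in the first sentence of the theorem. The run is bounded by Lemma 4.2. If $d_{n-1}$ and $d_n$ are nonzero, they are conjugate for the mean of $H$ over $[x_n,p_n^1]$, which tends to $H(x^*)$. The components of $g_{n+1}$ along these uniformly independent directions are $o(e_n)$ and $0$, so $e_{n+1}=o(e_n)$ for such $n$. If $d_k=0$, then $d_{k+1}=u_k$ and $d_{k+2}\in u_{k+1}+Ru_k$ are both nonzero. Such $n$ therefore occur with bounded gaps.

## 7. Proof of sharpness

We construct four runs with the cyclic rule. The device of prescribing a run and fitting a function to it is well known; see Powell [11], Bolte and Pauwels [12], and, for interpolation by disjoint bumps, Liu, Li and Wen [13].

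Let $\rho$ be a convex $C^\infty$ function which vanishes on $(-\infty,0]$ and has $\rho'>0$ on $(0,\infty)$. Let $\chi$ be a $C^\infty$ function supported in the open unit ball and equal to $1$ near the closed ball of radius $1/2$. The algorithm commutes with linear changes of variables, so in §§ 7.2 and 7.3 we may take for $U$ any convenient basis, normalized or not.

**7.1. An unbounded run.** Let $m\ge3$, and let $U$ and $\beta_n$ be arbitrary. Choose a unit vector $\nu_0$ and $0<\gamma\le1/2$ with $\langle\nu_0,u\rangle\ge2\gamma$ for all $u\in U$. Let $x_0=\nu_0$, and let the initial edges be a basis of $\nu_0^\perp$. We construct
$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge0}M_k\,\rho(A_k(x))$$
with $M_k>0$ and $A_k$ affine. Let $f^{(n)}$ be the function obtained by retaining the terms with $k<n$.

Suppose that steps $0,\dots,n-1$ have been performed for $f^{(n)}$. Let $Z_n$ be the convex hull of the ball $\|x\|\le n+1$ and the points $p_k^j$, $k\le n$, $j<m$. We maintain two properties:

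1. For $k\le n$, $W_k$ is a hyperplane with unit normal $\nu_k$, and $\|\nu_k-\nu_{k-1}\|\le\gamma2^{-k}$ if $k\ge1$.
2. The line $\ell_n=p_n^m+Rd_n$ misses $Z_n$.

They hold for $n=0$, since $\langle\nu_0,\cdot\rangle$ is at most $1$ on $Z_0$ and exceeds $1$ on $\ell_0$.

Define $p_{n+1}^0,\dots,p_{n+1}^{m-2}$ by (2.1) for $f^{(n)}$. By separation there is an affine function $A$, constant along $d_n$, which is positive on $\ell_n$ and negative on $Z_n$. It is negative at the new points also, since they lie in $Z_n+Rd_n$.

Let $y=p_n^m+\lambda d_n$, with $\lambda$ so large that $\langle\nabla f^{(n)}(y),d_n\rangle>0$. Put $A_n=A-\eta\langle\cdot,d_n\rangle$. For small $\eta>0$, depending on $\lambda$, this function is still positive at $y$ and negative on $Z_n$ and at the new points. Choose $M_n>0$ so that $\langle\nabla f^{(n+1)}(y),d_n\rangle=0$. For $f^{(n+1)}$ all the previous minimizers are unchanged, and $p_{n+1}^{m-1}=y$.

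It remains to choose $\lambda$. The vectors $v_{n+1}^1,\dots,v_{n+1}^{m-2}$ do not depend on $\lambda$, and with $d_n$ they form a basis of $W_n$. Since $v_{n+1}^{m-1}/\lambda\to d_n$, property 1 persists for large $\lambda$. As $m\ge3$, the direction $d_{n+1}$ is independent of $\lambda$, lies in $W_n$, and is not parallel to $d_n$.

Now $Z_{n+1}$ is the convex hull of $y$ and a compact convex set $Z'$ independent of $\lambda$. If $\ell_{n+1}$ met $Z_{n+1}$, we would have
$$\beta_{n+1}u_{n+1}\equiv t(z-y)\pmod{Rd_{n+1}},\qquad z\in Z',\quad0\le t\le1 .$$
This forces $t=O(1/\lambda)$. Taking the inner product with $\nu_n$ gives
$$\gamma\beta_{n+1}\le t\langle\nu_n,z-p_n^m\rangle=O(1/\lambda),$$
which is false for large $\lambda$. This completes the induction.

The series for $f$ is locally finite. Hence $f\in C^\infty$, $H\ge I$, and the minimizer is $0$. Descent gives $\|x_n\|\le1$. Since $x_{n+1}-x_n\in W_n$,
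$$\langle\nu_{n+1},x_{n+1}\rangle\ge\langle\nu_n,x_n\rangle-\gamma2^{-n-1}.$$
Thus $\|x_n\|\ge1/2$ for all $n$. By Theorem 5.1 the run is unbounded.

**7.2. A singular Hessian.** Let $m=2$ and $\beta_n=O(n^{-\alpha})$ with $\alpha>1/2$. Use coordinates $(s,t)$ in which $u_n=(\pm1,1)$. Fix $1/2<\alpha'<\alpha$ and positive integers $k_n$ with
$$|k_{n+1}-k_n|=1,\qquad k_n=\alpha'\log_2(n+1)+O(1).$$

Put $\theta_k=-2^{-k}$. Take closed intervals $I_1<I_2<\cdots$ accumulating at $0$, where $I_k$ has length $\Lambda k^{-2}$ and is followed by a gap of length $k2^{-k}$. There is a convex $C^2$ function $\psi$ with $\psi'=\theta_k$ on $I_k$, whose second derivative vanishes exactly on the $I_k$ and at $0$. Indeed, $\psi''$ need only be of size $O(1/k)$ in the $k$th gap. Let $\phi(s,t)=t+\psi(s)$. On a line of direction $(1,-\theta_k)$, the minimizers of $\phi$ are the points with $s\in I_k$.

We first choose a run for $\phi$ in which $d_n$ is parallel to $(1,-\theta_{k_n})$. At step $n$ the second line lies above the first by $c_n=\beta_n(1\pm\theta_{k_n})\in(0,2\beta_n)$. If $s,s'\in I_{k_n}$ are the abscissas of $x_{n+1}$ and $p_{n+1}^1$, then $d_{n+1}$ has the required direction precisely when
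$$s-s'=\frac{c_n}{\theta_{k_{n+1}}-\theta_{k_n}} .$$
This number is $O((n+1)^{\alpha'-\alpha})$. For large $\Lambda$ its modulus is less than half the length of $I_{k_n}$ for every $n$. Its sign places $s$ nearer than $s'$ to $I_{k_{n+1}}$. We may therefore choose $s$ freely in a small interval within $2^{-k_n}$ of the end of $I_{k_n}$ which faces $I_{k_{n+1}}$.

Along the next line, $\phi$ has derivative $O(2^{-k_n})$ over a distance $O(k_n2^{-k_n})$, and then reaches its minimum. Hence
$$0\le\phi(x_{n+1})-\phi(x_{n+2})\le Ck_n4^{-k_n}.$$
This is summable, since $2\alpha'>1$. Consequently $x_n$ converges to a point $(0,t^*)$, and the $p_n^1$ are bounded. The values $\phi(x_{n+2})$ and $\phi(p_{n+2}^1)=\phi(x_{n+2})+c_{n+1}$ are nonconstant affine functions of $s$. By avoiding finitely many $s$ at each step, we make the values of $\phi$ at all the points $x_n,p_n^1$, $n\ge1$, distinct.

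We now make the function strictly convex. Each strip $I_k\times R$ contains finitely many of these points. Choose a polynomial $P_k$ such that $s=P_k(\phi)$ at each of them. Take a closed disk $s^2+t^2\le D^2$ with the run and its limit in its interior, and let $D_k$ be its intersection with the $k$th strip. Let $\chi_k$ be smooth functions with disjoint compact supports in $\{s<0\}$, with $\chi_k=1$ near $D_k$. Put
$$f=e^\phi+\rho(s^2+t^2-D^2)+\sum_k\eta_k\chi_k\cdot(s-P_k(\phi))^2 .$$

The first two terms have a positive semidefinite Hessian. Off the line $s=0$ it is singular only on the sets $D_k$, where its kernel is spanned by $(1,-\theta_k)$. On $D_k$ the second derivative of $(s-P_k(\phi))^2$ along this vector is $2$. By compactness, the Hessian of $f$ is positive definite on the support of $\chi_k$ for all small $\eta_k>0$. We take the $\eta_k$ so small that the series also converges in $C^2$.

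Then $H>0$ off the line $s=0$, and $f_{tt}>0$ on it. So $f$ is strictly convex, and it tends to infinity. At each chosen point its derivative along the search line vanishes. The chosen run is therefore the unique run for $f$ from these initial data. At the limit, $f_t=e^\phi\ne0$.

**7.3. A run which is only linear.** Let $m\ge3$ and $\beta_n\to0$. We first find a periodic sequence of nonzero vectors $a_n$, a number $\kappa>0$, and nonzero points $\bar x_n$ such that:

1. $a_n\perp a_{n+1}$, and $u_n=a_n+\kappa a_{n+1}$ runs cyclically through a basis;
2. $\bar x_{n+1}=\bar x_n+t_na_n$ for some scalar $t_n$, and $\bar x_{n+1}\perp a_n$;
3. $0<q\le\|\bar x_{n+1}\|/\|\bar x_n\|\le q'<1$.

For $m\ge4$ let $q\in(0,1)$ be arbitrary, and define $c$ by $c(q^2+\dots+q^{m-2})=q^m$. Take unit vectors of period $m$ with $\langle a_n,a_{n+1}\rangle=0$ and $\langle a_n,a_{n+j}\rangle=-c$ for $2\le j\le m-2$. They exist and form a basis, because $(m-3)c<1$ makes the Gram matrix strictly diagonally dominant. Put $\kappa=1/2$ and $\bar x_n=\sum_{k\ge n}q^ka_k$. The definition of $c$ gives property 2, and cyclic symmetry gives $\|\bar x_{n+1}\|=q\|\bar x_n\|$.

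For $m=3$ let $\mathbf i_n$ be the coordinate vectors in cyclic order and $\mathbf 1=(1,1,1)$. Put $a_n=\mathbf i_n-\mathbf 1$ for even $n$, $a_n=\mathbf i_n-\frac12\mathbf 1$ for odd $n$, and $\kappa=1$. Then $a_n\perp a_{n+1}$ and $u_n=-\mathbf i_{n+2}-\frac12\mathbf 1$. Start with $\bar x_0\ne0$ orthogonal to $a_{-2}$ and $a_{-1}$, and project successively along $a_0,a_1,\dots$. Each $\bar x_n$ is orthogonal to $a_{n-2}$ and $a_{n-1}$. The ratio in property 3 is thus the absolute cosine between $a_{n-2}$ and $a_n$, namely $1/2$ or $1/3$.

Next we perturb these data into a run. Choose small $\eta_n>0$, $n\ge1$, such that
$$\epsilon_n:=\eta_n^{n+2},\qquad\eta_{n+1}\le\min(1,\beta_{n-1})\,\epsilon_n .$$
The constants below do not depend on the $\eta_n$. The equations
$$\xi_n=-\kappa\xi_{n+1}-\beta_n^{-1}\sum_{i=2}^{m-1}\eta_{n+i}(a_{n+i}+\xi_{n+i}),\qquad n\ge0, \tag{7.1}$$
have a solution with $\xi_n=O(\epsilon_{n+1})$. Indeed, $\eta_{n+i}/\beta_n\le\epsilon_{n+1}$ for $i\ge2$, and $\epsilon_{n+1}/\epsilon_n\le\eta_1$. For small $\eta_1$ the right side is therefore a contraction in the norm $\sup_n\|\xi_n\|/\epsilon_{n+1}$.

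Put $a_n'=a_n+\xi_n$ and $\lambda_n^m=\beta_n$. For $n\ge1$ put $\lambda_n^{m-1}=\kappa\beta_{n-1}$ and $\lambda_n^j=\eta_n$, $1\le j\le m-2$. Let $\lambda_0^j=1$ for $j<m$. Define
$$x_n=-\sum_{k\ge n}t_ka_k',\qquad v_n^j=\sum_{i=0}^{j-1}\lambda_{n+i}^{j-i}\,a_{n+i}' .$$
By (7.1), $v_n^m=\beta_nu_n$. The vector $v_n^1$ is a nonzero multiple of $a_n'$, and each $p_{n+1}^{j-1}-p_n^j$ is a multiple of $a_n'$. These data are therefore a run for any strictly convex $f$ satisfying
$$\langle g(p_n^j),a_{n-1}'\rangle=0,\qquad n\ge1,\quad0\le j<m. \tag{7.2}$$
For these $n$ and $j$,
$$p_n^j=\bar x_n+(\lambda_n^1+\dots+\lambda_n^j)a_n+O(\epsilon_n),$$
and so $\langle p_n^j,a_{n-1}'\rangle=O(\epsilon_n)$ by properties 1 and 2.

Before choosing the $\eta_n$, multiply the $\bar x_n$ and $t_n$ by a common factor so that the points $\bar x_n$ and $\bar x_n+\kappa\beta_{n-1}a_n$, $n\ge1$, are distinct and nonzero. Only countably many factors are excluded. These points tend to $0$, so they are the centers of disjoint balls which miss $0$. Let $c_0=\min_n\|a_n\|/3$. If the $\eta_n$ are small enough, the balls of radius $c_0\eta_n$ about the $p_n^j$ are likewise disjoint and miss $0$. Put
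$$f(x)=\tfrac12\|x\|^2-\sum_{n\ge1}\sum_{j=0}^{m-1}\frac{\langle p_n^j,a_{n-1}'\rangle}{\|a_{n-1}'\|^2}\,\langle x-p_n^j,a_{n-1}'\rangle\,\chi\Big(\frac{x-p_n^j}{c_0\eta_n}\Big).$$

This function satisfies (7.2). A term of index $n$ has $C^r$ norm $O(\eta_n^{n+3-r})$. Hence $f\in C^\infty$, $g(0)=0$, and $\|H-I\|\le1/2$ for small $\eta_1$. Finally $x_n-\bar x_n=O(\epsilon_{n+1}\|\bar x_n\|)$, so $e_n$ is at least a positive constant times $q^n$.

**7.4. A run of order $2^{1/(m-1)}$.** Let $U$ be orthonormal. For small $\theta>0$ put
$$t_n=\theta^{\,2^{n/(m-1)}},\qquad x_n=\sum_{k=n}^{n+m-1}t_ku_{k+1},\qquad w_n^j=u_{n+j}.$$
Then $x_{n+1}-x_n$ is parallel to $d_n=u_{n+1}$, and $\langle x_n,u_n\rangle=t_{n+m-1}=t_n^2$. The ratios $t_{n+1}/t_n$ are uniformly small, so the balls of radius $t_n/4$ about the $x_n$ are disjoint and miss $0$. Let
$$f(x)=\tfrac12\|x\|^2-\sum_{n\ge1}t_n^2\,\langle x-x_n,u_n\rangle\,\chi\big(4(x-x_n)/t_n\big).$$

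The $n$th term has second derivatives $O(t_n)$ and third derivatives $O(1)$. Thus $H$ is Lipschitz and close to $I$, and $x^*=0$. If $r_{n-1}\le t_n/8$ for all $n\ge1$, then $g(p_n^j)=p_n^j-t_n^2u_n$ is orthogonal to $d_{n-1}=u_n$ for $j<m$. The data are therefore a run, under either rule, and $e_n/t_n\to1$.

Collecting the four examples, we obtain our last result.

THEOREM 7.1. *For the cyclic rule and suitable initial data the following hold.*

(a) *For $m\ge3$ and any $U$ and $\beta_n>0$, there is a strongly convex $C^\infty$ function for which the run is unbounded and $\inf e_n>0$.*

(b) *For $m=2$, any $U$, and $\beta_n=O(n^{-\alpha})$ with $\alpha>1/2$, there is a strictly convex $C^2$ function, tending to infinity, for which $x_n$ converges to a nonstationary point. In view of Theorem 5.1 and Lemma 4.2(i), the steps $\beta_n=(n+1)^{-\alpha}$, $\alpha\ge0$, therefore guarantee $f(x_n)\to\min f$ in the plane, for all functions of § 2 and all initial data, if and only if $\alpha\le1/2$.*

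(c) *For $m\ge3$, any $U$, and any $\beta_n\to0$, there is a strongly convex $C^\infty$ function with bounded Hessian for which the run is bounded and $e_n\ge cq^n$ with $c>0$. Here $q=1/3$ if $m=3$, and $q\in(0,1)$ may be prescribed if $m\ge4$.*

(d) *For $m\ge2$ and orthonormal $U$, there is a strongly convex function with Lipschitz Hessian for which $e_n\sim\theta^{\,2^{n/(m-1)}}$, with a fixed $\theta\in(0,1)$, whenever the $\beta_n$ lie below a fixed positive sequence. Thus the order in Theorem 6.1 cannot be increased.*

We do not know whether the smallness of $B$ in Theorem 6.1(a) can be replaced by boundedness of the run together with $B<\infty$.
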